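# Sharp Convergence Rates for Greedy Block Coordinate Descent with Gauss–Southwell-s Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case rate of BGS-GBCD, the greedy block coordinate descent method that Liu and Mazumder use to fit piecewise constant additive models. Their guarantee is asymptotic. Consider a convex, block $L$-smooth loss on $p$ blocks, an $\ell_1$ penalty, and an initial level set of finite radius $R$ in the sum of block norms. We prove that $t$ iterations from zero leave an objective gap of at most $2LR^2\min\{p^2/t,\ t^{-1/3}\}$. For $t\ge p$, the first term holds for any starting point and any block-separable closed convex penalty. Under quadratic growth we obtain an explicit linear rate. For $p$ above an absolute constant, we construct LASSO problems with general designs and blocks of size $O(p)$ that match the sublinear rate, up to absolute constants, at any prescribed horizon. They also match the linear rate when the condition number is at least a constant times $p$.

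## 1 Introduction

Block coordinate descent is attractive when each block can be minimized exactly by a specialized solver. Calls to that solver are costly, so the choice of block matters. The FAST framework of Liu and Mazumder [1] fits additive models by picking the block whose smallest subgradient is longest, a rule known as block Gauss–Southwell-s (BGS), and then minimizing over that block. Their main theoretical result, Proposition 1 of [1], states that this algorithm, BGS-GBCD, converges to a minimizer of convex $\ell_1$-composite problems. It gives no rate.

For single coordinates, a variant of the same rule has the dimension-free rate $O(LR^2/t)$ [3], and one might expect this to extend to blocks. We show that it does not, and we find the correct rate.

**Main Contributions**

- We bound the gap of unmodified BGS-GBCD by $2LR^2p^2/t$ for $t\ge p$, for any convex block-smooth loss and block-separable closed convex penalty. With quadratic growth and condition number $\kappa\ge1$, relative accuracy $\varepsilon$ takes $O(p^2\kappa\log(1/\varepsilon))$ iterations.
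- For seminorm penalties and a zero start, we prove the bound $2LR^2t^{-1/3}$, in which neither the number of blocks nor their size appears.
- We prove matching lower bounds on LASSO problems with general designs, for large $p$ and, in the linear case, $\kappa\ge Cp$. On these problems greedy selection can need order $p$ times as many updates as random selection.
- We show that FAST converges linearly on every dataset with a centered response and a positive fusion penalty.

After reviewing the difficulty and earlier work, we set up the problem (§2) and state the upper bounds (§3) and lower bounds (§4). The proofs are in Appendices A and B.

### 1.1 Why Are Blocks Harder?

A large subgradient need not yield progress. A coordinate very close to zero can have a steep slope and almost no room to move. With single coordinates, Karimireddy et al. [3] stop such a coordinate at zero. Its next update is then productive, so at least half of all updates are productive. A block update, in contrast, can remove one tiny coordinate and create another. The same block can then attract the rule many times while achieving little.

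### 1.2 Existing Guarantees

Nutini et al. [2] analyze greedy selection for smooth problems in the $\ell_1$ norm. They also show that a single GS-s step on a composite problem can make little progress. The closest result to ours is that of Karimireddy et al. [3]. For single coordinates, an $\ell_1$ penalty and a zero start, they prove dimension-free sublinear and linear rates, provided updates are clipped so that they never cross zero. Fang et al. [4] refine the single-coordinate analysis for sparse solutions.

For blocks, rates are known for greedy rules that rank trial updates by length or by improvement [5, 6, 7]. These are different algorithms. For BGS-GBCD itself, Proposition 2 of [1] bounds the progress of a step only when the selected block is zero. We know of no earlier rate for BGS-GBCD on nonsmooth problems with general blocks.

## 2 Optimization Framework

### 2.1 Optimization Problem

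We minimize
$$F(\theta)=f(\theta)+\sum_{j=1}^p g_j(\theta_j)$$
over $\theta=(\theta_1,\dots,\theta_p)$, where the blocks have arbitrary finite sizes. Each $g_j$ is closed, proper and convex. The loss $f$ is convex and differentiable on the whole space. It is *block $L$-smooth*:
$$f(\theta+\gamma)\le f(\theta)+\nabla f(\theta)^\top\gamma+\tfrac L2\|\gamma\|_2^2\quad\text{for all }\gamma\text{ supported on one block.}$$
By convexity, the coordinate-wise $\mathcal L$-smoothness assumed in [1] implies this with $L$ equal to $\mathcal L$ times the largest block size. We assume that $F$ attains its minimum $F^*$ on a set $\Theta^*$ and that block minimizers exist.

Distances are measured in the norm $\|\theta\|_{2,1}=\sum_j\|\theta_j\|_2$. For a starting point with $F(\theta^0)<\infty$, let
$$R=\sup\{\operatorname{dist}(\theta,\Theta^*):F(\theta)\le F(\theta^0)\}.$$
If $f$ is bounded below and the penalty is $\lambda\|\theta\|_1$ with $\lambda>0$, then all these minimizers exist and $R<\infty$. We say that $F$ has *quadratic growth* $\mu>0$ if $F(\theta)-F^*\ge\frac\mu2\operatorname{dist}(\theta,\Theta^*)^2$ whenever $F(\theta)\le F(\theta^0)$.

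### 2.2 Optimization Algorithm

**Block Selections:** The *score* of block $j$ is
$$d_j(\theta)=\inf\{\|\nabla_jf(\theta)+v\|_2: v\in\partial g_j(\theta_j)\}.$$
At $\theta^t$, the algorithm selects any block $j_t$ of largest score. For the $\ell_1$ penalty this is the BGS rule of [1].

**Block Updates:** The next iterate $\theta^{t+1}$ minimizes $F$ over block $j_t$, with the other blocks fixed.

We write $\Delta_t=F(\theta^t)-F^*$, and we let $q_t\le p$ be the number of distinct blocks among $j_0,\dots,j_t$.

## 3 Convergence Analysis

**Proposition 1.** *In the setting of §2, every run of BGS-GBCD satisfies the following.*

*(a) If $R<\infty$, then $\Delta_t\le 2LR^2q_t^2/t$ whenever $t\ge q_t$. In particular, $\Delta_t\le2LR^2p^2/t$ for $t\ge p$.*

*(b) If also $\theta^0=0$ and each $g_j$ is a seminorm, then for all $t\ge1$,*
$$\Delta_t\le\frac{2LR^2}{\max\{q_t,\ t/q_t^2\}}\le 2LR^2\min\Big\{\frac{p^2}{t},\ \frac1{t^{1/3}}\Big\}.$$

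*(c) For any starting point and penalty, if $F$ has quadratic growth $\mu$, then*
$$\Delta_t\le\Big(1+\frac{\mu}{4Lp}\Big)^{-\lfloor t/p\rfloor}\Delta_0 .$$

The proof (Appendix A) uses repeated selections. An update resets the score of its block to zero, and the score can grow back only if the objective falls. When the rule returns to that block, its score bounds all the others and therefore controls the gap. A run that uses few blocks must repeat them often. A run that uses many blocks makes many first visits, and these are productive in case (b).

### 3.1 Application to FAST

FAST minimizes
$$\tfrac12\Big\|y-\sum_jQ_j^\top\beta_j\Big\|_2^2+\lambda\sum_j\|D\beta_j\|_1$$
over $\beta_1,\dots,\beta_p\in\mathbb R^n$, starting from zero. Here $Q_j$ sorts the observations by feature $j$, and $D$ takes successive differences.

**Proposition 2.** *If $y$ has mean zero and $\lambda>0$, then the iterates of FAST satisfy*
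$$\Delta_t\le\frac{n^2\|y\|_2^4}{2\lambda^2}\min\{p^2/t,\ t^{-1/3}\}\qquad(t\ge1).$$
*Moreover, $\beta^t$ converges to a minimizer at a geometric rate that depends on the data.*

### 3.2 Discussion

When $R<\infty$, Proposition 1(a) implies that every limit point is a minimizer, now for all block-separable closed convex penalties. We do not claim that the whole sequence of iterates converges for general losses. With two blocks the method is alternating minimization, whose iterates can fail to converge on smooth convex functions [11].

## 4 Matching Lower Bounds

A *block LASSO* has $f(\theta)=\frac12\|y-X\theta\|_2^2$ and $g_j=\lambda\|\cdot\|_1$ with $\lambda>0$.

**Proposition 3.** *There are absolute constants $c,C,p_0>0$ such that the following hold for all $p\ge p_0$ and $T\ge1$. In each case the problem is a block LASSO with at most $p$ blocks, each of size at most $2p+1$, and BGS-GBCD starts at zero and meets no ties in its first $T$ iterations.*

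*(a) There is a problem with*
$$\Delta_T\ge c\,LR^2\min\{p^2/T,\ T^{-1/3}\}>0 .$$

*(b) For every $\kappa\ge Cp$ there is a problem whose loss is $\mu$-strongly convex in $\|\cdot\|_{2,1}$, with $L/\mu\le\kappa$, such that*
$$\Delta_t\ge c\,\Delta_0\exp\Big(-\frac{Ct}{p^2\kappa}\Big)>0\qquad\text{for all }t\le T.$$

Strong convexity implies quadratic growth with the same $\mu$. So, in this range and for small $\varepsilon$, the worst-case number of iterations needed to reach $\Delta_t\le\varepsilon\Delta_0$ is $\Theta(p^2\kappa\log(1/\varepsilon))$.

In the construction (Appendix B), half of the blocks form a *wheel*. Updating them in cyclic order rotates a residual by a small angle at each step, and removes only an $O(p^{-2})$ fraction of its energy. Tiny nonzero coordinates, which we call *sensors*, make the greedy rule follow this order. After order $p^2$ such steps, the rule selects one of the remaining blocks, a *reservoir*. That update makes real progress, but it also restarts the wheel. Slow cyclic orders are a known phenomenon; see Sun and Ye [8] for the order-$p^2$ gap between cyclic and randomized descent. The task here is to make a greedy rule choose such an order and keep renewing it.

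### 4.1 Discussion

**Clipping does not help.** All iterates in our examples are nonnegative, so the clipping step of [3] is never triggered. Its dimension-free rates therefore fail for blocks even with clipping.

**Random selection can be faster.** In Proposition 3(b), $f$ is also $\mu$-strongly convex in the Euclidean norm. Moving a uniformly random block a fraction $\mu/L$ of the way to its optimal value reduces the expected gap by at least a fraction $\mu/(pL)$, and exact minimization does at least as well. This is the standard bound of [9]. Random selection thus reaches expected relative gap $\varepsilon$ in $O(p\kappa\log(1/\varepsilon))$ updates, fewer than BGS-GBCD by a factor of order $p$.

**Conclusion:** Up to constants, the worst-case rate of zero-initialized BGS-GBCD on convex $\ell_1$-composite problems with many blocks is $LR^2\min\{p^2/t,t^{-1/3}\}$. Our hard instances use general designs and depend on the horizon. They leave open whether the sorted step-function designs of FAST, or blocks of bounded size, allow a better rate.

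## Appendix A: Proofs of the Upper Bounds

### A.1 Basic Inequalities

Let $S_t=\max_jd_j(\theta^t)$. If $S_t$ is finite, the subgradient inequality gives
$$\Delta_t\le S_t\operatorname{dist}(\theta^t,\Theta^*).\tag{1}$$
Let $\mathcal B(\theta,\theta')=f(\theta)-f(\theta')-\nabla f(\theta')^\top(\theta-\theta')$. For every $j$,
$$\frac1{2L}\|\nabla_jf(\theta)-\nabla_jf(\theta')\|_2^2\le\mathcal B(\theta,\theta')\le\frac L2\|\theta-\theta'\|_{2,1}^2.\tag{2}$$
For the left inequality, take a gradient step with step size $1/L$ in block $j$ of the nonnegative function $\mathcal B(\cdot,\theta')$. For the right one, write $\theta-\theta'$ as a convex combination of single-block vectors of length $\|\theta-\theta'\|_{2,1}$ and use convexity.

Exact minimization gives $-\nabla_{j_t}f(\theta^{t+1})\in\partial g_{j_t}(\theta^{t+1}_{j_t})$, and hence
$$\mathcal B(\theta^t,\theta^{t+1})\le\Delta_t-\Delta_{t+1}.\tag{3}$$
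Similarly, $\mathcal B(\theta,\theta^*)\le F(\theta)-F^*$ for $\theta^*\in\Theta^*$. By (2), $\nabla f$ is therefore constant on $\Theta^*$.

The next lemma reuses the subgradient from a block's previous update, as is customary for cyclic methods [6].

**Lemma 1 (repeated visits).** *If a block is selected at times $a<b$ and not in between, then*
$$S_b^2\le2L(b-a-1)(\Delta_a-\Delta_b)\qquad\text{and}\qquad\Delta_b\le2LR^2 .$$

*Proof.* Call the block $j$. Since $\theta_j^b=\theta_j^{a+1}$, we have $-\nabla_jf(\theta^{a+1})\in\partial g_j(\theta^b_j)$. Thus
$$S_b=d_j(\theta^b)\le\|\nabla_jf(\theta^b)-\nabla_jf(\theta^{a+1})\|_2\le\sum_{t=a+1}^{b-1}\sqrt{2L(\Delta_t-\Delta_{t+1})}$$
by (2) and (3). Cauchy–Schwarz gives the first claim. By (2), both gradients in the display lie within $LR$ of the value of $\nabla_jf$ on $\Theta^*$. Hence $S_b\le2LR$, and (1) gives the second claim. ∎

The following is a version of Proposition 2 of [1] and of the "good steps" of [3].

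**Lemma 2 (first visits).** *If $j=j_t$, $\theta^t_j=0$ and $g_j$ is a seminorm, then $\Delta_t-\Delta_{t+1}\ge S_t^2/(2L)$.*

*Proof.* The seminorm $g_j$ is the support function of $\partial g_j(0)$. Let $v$ be the projection of $-\nabla_jf(\theta^t)$ onto this set, and put $\gamma=-\nabla_jf(\theta^t)-v$. Then $\|\gamma\|_2=S_t$ and $g_j(\gamma)=v^\top\gamma$. Setting block $j$ to $\gamma/L$ changes $F$ by at most $-S_t^2/L+S_t^2/(2L)$. ∎

### A.2 Proof of Proposition 1

Fix $t\ge1$ with $\Delta_t>0$. Put $q=q_t$. We have $q\ge2$, since otherwise $S_1=0$ and $\Delta_1=0$. In (a) and (b), let $U_a=2LR^2/\Delta_a$ for $a\le t$. This sequence is nondecreasing.

(a) If $a+q\le t$, some block occurs twice among $j_a,\dots,j_{a+q}$. Lemma 1, (1) and monotonicity give $U_{a+q}\ge1$ and
$$\Delta_{a+q}^2\le2LR^2(q-1)(\Delta_a-\Delta_{a+q}).$$
Rearranging,
$$U_{a+q}-U_a\ge\frac{U_{a+q}}{(q-1)U_{a+q}+1}\ge\frac1q .$$
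Starting from $U_q\ge1$, we obtain $U_t\ge1+(\lfloor t/q\rfloor-1)/q\ge t/q^2$.

(b) If a block is first visited at time $a<t$, Lemma 2 and (1) give $\Delta_a-\Delta_{a+1}\ge\Delta_a^2/(2LR^2)$. This implies $U_a\ge1$ and $U_{a+1}\ge U_a+1$. Time $0$ is a first visit, and there are at least $q-1$ first visits before time $t$. So $U_t\ge q$. The bound $U_t\ge t/q^2$ follows from (a) if $t\ge q$, and from $U_t\ge q$ otherwise. Finally, $\max\{q,t/q^2\}\ge\max\{t^{1/3},t/p^2\}$.

(c) Quadratic growth and (1) give $\Delta_b\le2S_b^2/\mu$ for all $b$. Applying Lemma 1 to a repeat among $j_a,\dots,j_{a+p}$ yields $\Delta_{a+p}\le(4Lp/\mu)(\Delta_a-\Delta_{a+p})$. Iterating proves the claim. ∎

### A.3 Proof of Proposition 2

Adding a constant to $\beta_j$ does not change its penalty, so each update matches the mean of the partial residual. By induction, all $\beta_j^t$ and all residuals have mean zero. Hence $\beta_j=D^+\theta_j$, where $\theta_j=D\beta_j$ and $D^+$ is the pseudoinverse.

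The matrix $D^+$ is the cumulative-sum matrix of [1] with its columns centered. On a centered residual, the two matrices give the same gradients and scores. So FAST is BGS-GBCD on the LASSO with design blocks $Q_j^\top D^+$, which has the same optimal value.

We may take $L=\|D^+\|_2^2=(4\sin^2\frac{\pi}{2n})^{-1}\le n^2/4$. On the level set, $\lambda\|\theta\|_1\le\frac12\|y\|_2^2$, so $R\le\|y\|_2^2/\lambda$. Proposition 1(b) now gives the stated bound.

A LASSO objective with $\lambda>0$ has quadratic growth on each sublevel set, for any design [10]. So $\Delta_t$ decays geometrically by Proposition 1(c). By (3), $\frac12\|\beta^{t+1}-\beta^t\|_2^2\le\Delta_t$, and the iterates converge geometrically to a minimizer. ∎

## Appendix B: Proof of the Lower Bounds

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Lemma 3.** *There is an even $m_0$ with the following property. For every even $m\ge m_0$, $\eta\in(0,1]$ and $T\ge1$, there is a block LASSO with $2m$ blocks of size at most $4m+1$, whose loss is block $C$-smooth and $(c\eta/m)$-strongly convex in $\|\cdot\|_{2,1}$. The first $T$ iterations of BGS-GBCD from zero have no ties, have nonnegative iterates, and satisfy*
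$$\Delta_0\le\frac{Cm}\eta,\qquad\Delta_t\ge\frac m\eta\exp\Big(-\frac{2\eta t}{m^3}\Big)\quad(t\le T).$$

*Proof of Proposition 3 from Lemma 3.* Let $\bar m=2\lfloor p/4\rfloor$, which is at least $m_0$ when $p\ge p_0:=2m_0$.

For (a), strong convexity gives $R^2\le2\Delta_0/\mu\le C(m/\eta)^2$. Hence $\Delta_T\ge cLR^2\eta/m$ whenever $\eta T\le m^3$. If $T\ge\bar m^3$, take $m=\bar m$ and $\eta=m^3/T$, so that $\eta/m\ge cp^2/T$. Otherwise take $\eta=1$ and the least even $m\ge\max\{m_0,T^{1/3}\}$. Then $m\le\bar m$ and $\eta/m\ge cT^{-1/3}$.

For (b), take $m=\bar m$. The lemma gives $L/\mu\le C'm/\eta$ for an absolute constant $C'$. Choose $\eta=C'm/\kappa$, which is at most 1 when $\kappa\ge C'p$. ∎

The rest of this appendix proves Lemma 3. Throughout, $m$ is even and sufficiently large.

### B.1 A Slowly Rotating Orbit

Set
$$\omega=\frac\pi m,\quad\rho=e^{-6/m^2},\quad\sigma=\rho^m,\quad\xi=\rho e^{\mathrm i\omega},$$
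$$u=\frac{\xi^{-1}-1}{|\xi^{-1}-1|},\quad\alpha=\frac{|\xi^{-1}-1|}{1+\sigma},\quad\nu=\frac{\operatorname{Re}u}{\sigma\alpha},\quad B^2=\frac2{1-\sigma}.$$
Then $\xi^m=-\sigma$ and $B^2=O(m)$. As $m\to\infty$, we have $\alpha\sim\pi/(2m)$ and $\operatorname{Re}u\sim(6-\pi^2/2)/(\pi m)$. So $\nu\to12/\pi^2-1>0$.

For $x=(a,b)\in\mathbb R^m\times\mathbb R^2$, let $P(a)=u\sum_{j=1}^me^{\mathrm ij\omega}a_j$, and define the positive definite form
$$E(x)=\tfrac12x^\top Hx=\tfrac12|P(a)|^2+\tfrac\nu2\|a\|_2^2+\tfrac12(b_1^2+b_2^2)-\sqrt\sigma\,b_1b_2 .$$
The vector $a$ will rotate. The pair $b$ is a *clock* that decays at the same rate without rotating.

Split the coordinates into $m$ *groups*. Group $j$ contains $a_j$. Group $m-1$ also contains $b_1$, and group $m$ also contains $b_2$.

Let $v=v^0$ be the positive vector with $a_j=\alpha\rho^j$ and $b=B(1,\sqrt\sigma)$. Step $s\ge1$ acts on group $j\equiv s\pmod m$. It multiplies $a_j$ by $-\sigma$, and the clock coordinate of that group, if any, by $\sigma$. Call the result $v^s=(a^s,b^s)$. Then $v^{s+2m}=\rho^{2m}v^s$. Also $v^s\le v$ coordinatewise, with strict inequality in every group that has been updated.

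For a time $s$ and a group $j$, write
$$s+k=j+nm,\qquad1\le k\le m .$$
The group has been updated $n$ times and is next due in $k$ steps. We call $k$ its *wait*. A group that has just been updated has wait $m$.

**Lemma 4.** *Let $h=v^\top Hv$. There is an absolute constant $C_0>0$ such that, for all $s\ge0$ and all $j$:*

*(i) $\|\nabla_jE(v^s)\|_2^2\le C_0\rho^{2s}k/m$, and $\nabla_jE(v^s)=0$ if $k=m$;*

*(ii) $0<v^\top Hv^s\le h$, and $3\le h\le4$.*

*Proof.* A geometric sum gives $P(a^0)=(1-\xi^m)/(1+\sigma)=1$. Step $s$ changes $P$ by $-(1+\sigma)u\alpha\xi^s=\xi^s-\xi^{s-1}$. So $P(a^s)=\xi^s$, and
$$e^{\mathrm ij\omega}\overline{P(a^s)}=(-1)^n\rho^se^{\mathrm ik\omega},\qquad a_j^s=(-1)^n\alpha\rho^{s+k}.\tag{4}$$
It follows that
$$\partial_{a_j}E(v^s)=(-1)^n\rho^sY_k,\qquad Y_k=\operatorname{Re}(ue^{\mathrm ik\omega})+\nu\alpha\rho^k .$$
Here $|Y_k|\le Ck/m$, and $Y_m=0$ by the choice of $\nu$.

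The clock satisfies $b_1^s=B\sigma^{\lfloor(s+1)/m\rfloor}$ and $b_2^s=B\sqrt\sigma\,\sigma^{\lfloor s/m\rfloor}$. Its gradient is $(0,(1-\sigma)b_2^s)$ if $s\equiv m-1\pmod m$, and $((1-\sigma)b_1^s,0)$ otherwise. This vanishes in a coordinate with wait $m$ and has squared norm $O(\rho^{2s}/m)$. This proves (i).

For (ii),
$$v^\top Hv^s=\operatorname{Re}\xi^s+\nu\langle a^0,a^s\rangle+2\sigma^{\lfloor(s+1)/m\rfloor}.$$
Each term is largest at $s=0$, where the sum is $3+\nu\|a^0\|_2^2=3+O(1/m)$. The sum is always at least $\rho^s(-1-O(1/m)+2\rho)>0$. ∎

### B.2 Sensors

Let $G=\sqrt{40C_0}$. Give each group two linear functionals, its *sensors*:
$$\phi_j^\pm(x)=G\Big[\rho^{\,j\bmod m}\frac{b_2}{B\sqrt\sigma}\pm\operatorname{Re}\big((1+2\mathrm i)e^{\mathrm ij\omega}\overline{P(a)}\big)\Big].$$
At time $s$, the sensor with sign $(-1)^n$ is *armed* and the other is *idle*. The two swap roles at each update of the group. With $\psi(\vartheta)=\cos\vartheta-2\sin\vartheta$, (4) gives
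$$\phi_j^{\rm armed}(v^s)=G\rho^s\big(\tau+\psi(k\omega)\big),\qquad\phi_j^{\rm idle}(v^s)=G\rho^s\big(\tau-\psi(k\omega)\big).$$
Here $\tau=\rho^k$ if $\lfloor(s+k)/m\rfloor=\lfloor s/m\rfloor$, and $\tau=\rho^{k-m}$ otherwise. Define
$$N_j(s)^2=\|\nabla_jE(v^s)\|_2^2+\phi_j^{\rm armed}(v^s)^2,\qquad\gamma=\rho+\psi(\omega),\qquad M^2=Y_1^2+G^2\gamma^2 .$$
Note that $\gamma=2-2\pi/m+O(m^{-2})$, so $c\le M\le C$.

**Lemma 5.** *For all $s\ge0$ and all $j$:*

*(i) $\phi_j^{\rm idle}(v^s)>0$. The value $\phi_j^{\rm armed}(v^s)$ is zero if $k=m$, and the square of its negative part is at most $Ck/m$.*

*(ii) If $k=1$, then $N_j(s)\ge M\rho^s$, with equality when $m$ divides $s$. If $k\ge2$, then $N_j(s)<M\rho^s$.*

*(iii) $\phi_j^\pm(x)^2\le CE(x)$ for all $x$.*

*Proof.* (i) We have $\psi(\vartheta)\le1-4\vartheta/\pi$ on $[0,\pi/2]$ and $\psi\le-1$ on $[\pi/2,\pi]$. Therefore
$$\psi(k\omega)\le1-2k/m<1-6k/m^2\le\tau .$$
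If $k=m$, then $\tau=1$ and $\psi(\pi)=-1$. The armed value is bounded by $C$, and it is positive when $k\omega\le1/4$. This gives the last claim.

(ii) If $k=1$, then $\tau\ge\rho$. If also $m$ divides $s$, then $j=1$, $\tau=\rho$, and the group has no clock coordinate. This proves the first statement. For $k\ge2$ we claim that
$$|\tau+\psi(k\omega)|\le\gamma-\frac k{20m}.\tag{5}$$
Suppose $k\omega\le1/4$. Then $\sin\vartheta\ge\vartheta-\vartheta^3/6$ gives $0<\psi(k\omega)\le1-6.2k/m$. Also $\tau\le1+6/m+O(m^{-2})$. So the right side of (5) exceeds the left by at least
$$\frac{6.15k-6-2\pi}{m}-O(m^{-2}).$$
This is positive for large $m$, because $12.3>6+2\pi$. Suppose instead $k\omega>1/4$. Then $-\sqrt5\le\psi(k\omega)\le1/2$ and $\tau=1+O(1/m)$. The left side of (5) is at most $1.6$ and the right side is at least $1.9$.

By (5), Lemma 4(i) and $\gamma\ge1$,
$$\rho^{-2s}N_j(s)^2\le\frac{C_0k}m+G^2\Big(\gamma^2-\frac k{20m}\Big)<M^2 .$$

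(iii) This follows from $|P(a)|^2\le2E(x)$ and $b_2^2/B^2=\frac12(1-\sigma)b_2^2\le E(x)$. ∎

### B.3 Cells and the Reference Run

Let $\Phi$ be the matrix whose rows are the $2m$ sensors, and let $W=H^{-1}\Phi^\top$. A *cell* consists of a vector $x$, a scalar *reservoir* $z$, and a vector $w\in\mathbb R^{2m}$ with one coordinate per sensor. Its energy is the positive definite form
$$J(x,z,w)=E(x-zv+Ww)+E(Ww)+\tfrac12\|w\|_2^2+\tfrac{\eta h}2z^2 .$$
At $w=0$, with $\tilde x=x-zv$,
$$\nabla_xJ=H\tilde x,\qquad\nabla_wJ=\Phi\tilde x,\qquad\partial_zJ=\eta hz-v^\top H\tilde x.\tag{6}$$

Take $m$ cells $(x_i,z_i,w_i)$ and $m$ further scalars $o_1,\dots,o_m$, called *starters*. For $j\le m$, *wheel block* $j$ contains $o_j$ and, from every cell, group $j$ and its two sensor coordinates. Each $z_i$ is a block by itself. This gives $2m$ blocks of size at most $4m+1$.

The *schedule* runs in rounds $l=0,1,\dots$. Round $l$ has $K=m^2$ wheel steps in cyclic order, starting with block 1, followed by an update of reservoir $i\equiv l+1\pmod m$. Since $2m$ divides $K$, we have $v^K=\rho^Kv$, and every round begins with the same sensors armed. The *age* of cell $i$ in round $l$ is $r=(l-i)\bmod m$.

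Let $\delta=\rho^{mK}=e^{-6m}$, and define $\chi\in(0,1)$ by
$$\chi^m=\frac{1+\eta\delta}{1+\eta}\ge\max\{\tfrac12,\ e^{-\eta}\}.$$
In the *reference run*, after $s\in\{0,\dots,K\}$ wheel steps of round $l$, the cell of age $r$ is at
$$z=\chi^{l-r}/\eta,\qquad x-zv=\chi^{l-r}\rho^{rK}v^s,\qquad w=0.\tag{7}$$
Starter $o_j$ equals $o_j^0=\sqrt{4C_1(2-j/m)}$ until its block is first updated, and is zero afterwards. The absolute constant $C_1$ is fixed in B.5.

Each step of this run changes only the scheduled block. This is clear for wheel steps. At the end of a round, (7) leaves the cells of age $r<m-1$ unchanged. The cell of age $m-1$ gets age $0$ and its reservoir decreases. Its vector $x$ is unchanged, because
$$\chi^{l-m+1}(1/\eta+\delta)=\chi^{l+1}(1/\eta+1).$$

By (6) and Lemma 4(ii), the reservoir derivatives are
$$\partial_zJ=\chi^{l-r}\big(h-\rho^{rK}v^\top Hv^s\big)\in[0,\ \chi^{l-r}h].\tag{8}$$
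We record two properties.

**(R1)** After a wheel step, $\nabla J$ vanishes in the updated groups and their newly armed sensors. After a reservoir step, it vanishes in that reservoir. Its idle-sensor components are always positive. This follows from (6), (8) and Lemmas 4 and 5.

**(R2)** Once its block has been updated, each $x$-, $z$- or $o$-coordinate stays strictly below its initial value. For $x$, note that before the first update of its reservoir, and between consecutive such updates, $x$ is a fixed vector plus a fixed positive multiple of $v^{s'}$. Here $s'$ counts wheel steps since the start of that stretch. The claim follows from the coordinatewise comparison of $v^{s'}$ with $v$.

Finally, define
$$\Sigma^2=\sum_{r=0}^{m-1}(\rho^K/\chi)^{2r},\qquad\Gamma=\frac{\Sigma M\rho^{K-1/2}\chi^{m-1}}h .$$
Since $\rho^K=e^{-6}$, we have $1\le\Sigma\le2$ and $c\le\Gamma\le C$.

### B.4 The LASSO Instance

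We now perturb the reference run so that armed sensors become slightly positive. Their derivatives will then count fully in the score.

Let $\bar w^s$ be the indicator vector of the sensors armed at time $s$. It has period $2m$. Given $\bar x^0$, obtain $\bar x^s$ from $\bar x^{s-1}$ by minimizing $J(\cdot,0,\bar w^s)$ over group $j\equiv s\pmod m$. The map $\bar x^0\mapsto\bar x^{2m}$ is affine. Its linear part is two sweeps of cyclic minimization of $E$, which strictly decrease $E$ at every nonzero vector. So 1 is not an eigenvalue, and the map has a fixed point. Take this point as $\bar x^0$, which makes $\bar x^s$ periodic.

Define a linear function $\ell(z,w)$ as follows. The coefficient of $z$ is $\partial_zJ(\bar x^0,0,\bar w^0)$. The coefficient of a sensor is the corresponding partial derivative of $J$ at $(\bar x^s,0,\bar w^s)$, where $s$ is the unique step in a period at which that sensor becomes armed. For a small $\zeta>0$, let
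$$\mathcal Q_\zeta=\sum_{i=1}^m\big[J(x_i,z_i,w_i)-\zeta\ell(z_i,w_i)\big]+\tfrac12\|o\|_2^2 .$$

Let $x_i^0$ and $z_i^0$ be the initial values of the reference run. The LASSO variable $\theta$ has coordinates
$$x_i^0+\zeta\bar x^0-x_i,\qquad\frac{z_i^0-z_i}\Gamma,\qquad o_j^0-o_j,\qquad w_{ij}^-,\qquad w_{ij}^+-\zeta\frac{o_j}{o_j^0}.$$
This affine change of variables is invertible and acts within blocks. Put $f=\mathcal Q_\zeta-\lambda\mathbf 1^\top\theta$. As a positive definite quadratic, $f$ equals $\frac12\|y-X\theta\|_2^2$ for some $y$ and invertible $X$, up to an additive constant that we ignore. The objective is
$$F(\theta)=\mathcal Q_\zeta(\theta)+2\lambda\|\min(\theta,0)\|_1 .$$

Define the *scripted run* for $T$ steps as follows. Start at $\theta=0$ and follow the schedule. At each step, set to zero the $\theta$-coordinates of the block's newly idle sensors, and minimize $\mathcal Q_\zeta$ over the block's other coordinates. This run does not depend on $\lambda$. Below, constants in terms involving $\zeta$ may depend on $m$, $\eta$ and $T$.

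**Lemma 6.** *As $\zeta\to0$, each cell of the scripted run equals its reference value plus $\zeta(\bar x^s,0,\bar w^s)+O(\zeta^2)$. Each starter equals its reference value plus $O(\zeta)$.*

*Proof.* The claim is exact at $\theta=0$. Each step solves a positive definite linear system whose data are continuous in $\zeta$ at $0$, so the iterates stay bounded.

At a wheel step, stationarity in the starter's $\theta$-coordinate gives $o_j=O(\zeta)$. So each newly idle sensor has $w$-value $0$ or $\zeta o_j/o_j^0=O(\zeta^2)$.

The other stationarity equations say that $\nabla(J-\zeta\ell)$ vanishes in the updated groups and their armed sensors or, at a reservoir step, in that reservoir. They determine these variables as affine functions of the remaining cell variables, with a linear part independent of $\zeta$. The reference value plus $\zeta(\bar x^s,0,\bar w^s)$ satisfies these equations exactly, by (R1), the linearity of $\nabla J$, and the definitions of $\bar x^s$ and $\ell$. Induction on the step completes the proof. ∎

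By Lemma 6 and (R2), for small $\zeta$ the scripted run has the following signs. Blocks not yet visited are zero. In a visited block, idle sensors are zero and every other coordinate is positive. In particular, armed sensors equal $\zeta+O(\zeta^2)$.

Given $\zeta$, choose $\lambda$ larger than the absolute value of every partial derivative of $\mathcal Q_\zeta(\theta)$ along the scripted run. A coordinate with derivative $g$ then contributes $g^2$ to its block's squared score if it is positive, and $\max(0,-g)^2$ if it is zero.

By (R1), idle sensors have positive derivatives for small $\zeta$. So each scripted step leaves its block with score zero. It is therefore the unique exact minimization of $F$ over that block.

### B.5 The Greedy Rule Follows the Schedule

There are finitely many steps. It therefore suffices to show that the scheduled block has the strictly largest score in the limit $\zeta\to0$.

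By (6)–(8), after $s$ wheel steps of round $l$, a visited wheel block has limiting score $\chi^l\Sigma N_j(s)$. A reservoir, visited or not, has limiting score
$$\Gamma\,\partial_zJ\le\Gamma\chi^{l-m+1}h=\chi^l\Sigma M\rho^{K-1/2}.\tag{9}$$

**First sweep ($l=0$, $s<m$).** An unvisited wheel block $j=s+k$ has squared score between $(o_j^0)^2$ and $(o_j^0)^2+C_1k/m$. This holds for a suitable absolute constant $C_1$, by Lemmas 4(i) and 5(i). All other blocks have score below $\Sigma M$, by Lemma 5(ii) and (9), and we take $C_1\ge\Sigma^2M^2$. These requirements on $C_1$ do not involve the starters. Now $(o_{s+1}^0)^2\ge4C_1$, and for $k\ge2$,
$$(o_{s+1}^0)^2-(o_{s+k}^0)^2=4C_1(k-1)/m>C_1k/m .$$
So block $s+1$ is selected.

**Later wheel steps ($s\le K-1$).** By Lemma 5(ii), the wheel block with wait 1 has score at least $\chi^l\Sigma M\rho^s$, and every other wheel block has a smaller score. By (9), so does every reservoir.

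**End of a round ($s=K$).** All wheel scores are at most $\chi^l\Sigma M\rho^K$, by Lemma 5(ii). The reservoir of age $r$ has score $\Gamma\chi^{l-r}h(1-\rho^{(r+1)K})$, which is strictly increasing in $r$. For $r=m-1$ it equals $\chi^l\Sigma M\rho^{K-1/2}(1-\delta)$. This exceeds the wheel scores, since $1-e^{-6m}>\rho^{1/2}$ for large $m$.

Thus, for small $\zeta$, the scripted run is the run of BGS-GBCD. It has no ties and its iterates are nonnegative.

### B.6 Constants and Objective Values

The Hessian in $\theta$ is continuous in $\zeta$, so it suffices to bound it at $\zeta=0$.

**Smoothness.** The diagonal entries of $\nabla^2J$ are $1+\nu$, $1$, $h(1+\eta)$ and, for a sensor $\phi$, $1+2\phi H^{-1}\phi^\top$. All are at most $C$, the last by Lemma 5(iii). Different cells and starters do not interact, and a block contains at most four coordinates of any cell. Since $\Gamma\le C$, we get $L\le C$.

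**Strong convexity.** The inequality $E(\tilde x)\le2E(\tilde x+Ww)+2E(Ww)$ gives
$$J\ge\tfrac12E(x-zv)+\tfrac12\|w\|_2^2+\tfrac{\eta h}2z^2 .$$
Also $E(a,b)\ge c\|a\|_2^2+(c/m)\|b\|_2^2$, while $\|a^0\|_2^2\le C$ and $\|b^0\|_2^2\le Cm$. Hence
$$\|a\|_2^2+\|w\|_2^2+z^2\le CJ/\eta,\qquad\|b\|_2^2\le CmJ/\eta .$$
All clock coordinates lie in two blocks. So the $\|\cdot\|_{2,1}$ norm of a displacement is at most $\sqrt2$ times the Euclidean norm of its clock coordinates, plus $\sqrt{2m}$ times the Euclidean norm of the rest. Since $\Gamma\ge c$, its square is at most $Cm/\eta$ times the quadratic form $\sum_iJ+\frac12\|o\|_2^2$ evaluated at that displacement. This gives $\mu\ge c\eta/m$.

**Objective values.** For small $\zeta$, the point where all $x_i,z_i,w_i$ and $o$ vanish has $\theta\ge0$, and there $F=0$. Also $F\ge\min\mathcal Q_\zeta=-O(\zeta^2)$. So $F^*\to0$, and $\Delta_t$ tends to the value of $\mathcal Q_0$ on the reference run.

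By (7), this value is at most $Cm/\eta$ initially. After $t$ iterations the round index satisfies $l\le t/m^2$, and the reservoirs alone contribute at least
$$m\cdot\frac{\eta h}2\cdot\frac{\chi^{2l}}{\eta^2}\ge\frac{3m}{2\eta}\exp\Big(-\frac{2\eta t}{m^3}\Big).$$
Taking $\zeta$ small enough proves Lemma 3. ∎
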